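# Must a Certifiably Robust Variational Autoencoder Be Lipschitz?

Claude

*Autonomous unpublished manuscript*

## Abstract

Constraining the Lipschitz constants of a variational autoencoder (VAE) certifies a global margin $R$: inputs closer than $R$ have reconstructions within distance $r$ with probability greater than $\epsilon$. We ask whether such a margin can be had in any other way. For $\epsilon\ge1/2$, every model with this margin stays, with probability greater than $\epsilon$, within $O(r)$ of a deterministic map whose Lipschitz constant is any fixed factor above $\kappa(\epsilon)r/R$. The bound is dimension-free and the constant $\kappa(\epsilon)$ is optimal. It equals $1$ exactly when $\epsilon\ge3/4$, equals $2$ at $\epsilon=1/2$, and is infinite below $1/2$. On $[2/3,3/4]$ it is an explicit devil's staircase. For small margins we deduce the least reconstruction error of any robust VAE, for every data distribution of finite variance, when $\epsilon\ge3/4$ or $\epsilon<1/2$. For Gaussian data of growing effective dimension we obtain it at every $\epsilon$.

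## 1 INTRODUCTION

Variational autoencoders (Kingma and Welling, 2014; Rezende et al., 2014) reconstruct an input by decoding a random latent code. An adversary can change the reconstruction substantially with a small change of input (Tabacof et al., 2016). Barrett et al. (2022) showed how to exclude this before training. Bounding the Lipschitz constants of the encoder and decoder yields one robustness margin that is valid at every input.

Their experiments also show a cost: tighter constraints give worse reconstructions. A sufficient condition cannot tell us whether this cost belongs to robustness itself or only to this way of obtaining it. We therefore ask the converse question. *Must a VAE with a global margin behave like a Lipschitz map, and with what constant?*

For a deterministic model the answer follows from the triangle inequality. If a step of length $R$ moves the output by at most $r$, then $N$ steps move it by at most $Nr$. For a VAE each step is controlled only with probability $\epsilon$, and a union bound soon becomes vacuous. In fact the conclusion can fail, for the same reason that dice can be nontransitive. We find the factor $\kappa(\epsilon)$ by which it fails. In the table, $\rho(\epsilon)$ is the rotation number of an explicit circle map.

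| Confidence $\epsilon$ | Optimal factor $\kappa(\epsilon)$ |
|---|---|
| $[3/4,1)$ | $1$ |
| $[2/3,3/4)$ | $1+\rho(\epsilon)$, a devil's staircase descending from $5/4$ to $1$ |
| $(1/2,2/3)$ | between $1+\rho(\epsilon)$ and $1+2\rho(\epsilon)$ |
| $1/2$ | $2$ |
| $(0,1/2)$ | $\infty$ |

The value $\epsilon=1/2$ used in the experiments of Barrett et al. is thus the smallest at which any converse holds.

Our contributions are a) a converse to Lipschitz certification, with the optimal constant; b) the evaluation of that constant summarized above; and c) the resulting trade-off between margin and reconstruction error over all VAEs.

## 2 BACKGROUND

### 2.1 VAEs

All vector norms are Euclidean. A *model* $F$ is a Markov kernel from $\mathbb R^n$ to $\mathbb R^n$. We write $F(x)$ and $F'(y)$ for independent outputs on inputs $x$ and $y$. A *VAE* is a model of the form
$$F(x)=g(z),\qquad z\sim\mathcal N\big(\mu(x),\operatorname{diag}(\sigma^2(x))\big),$$
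with a continuous decoder $g:\mathbb R^{d_z}\to\mathbb R^n$. Our impossibility results hold for all models. Our constructions are VAEs with affine $\mu$ and constant $\sigma$.

### 2.2 Global Robustness Margins

Throughout, $r,R>0$ and $\epsilon\in(0,1)$. We use the criterion of Camuto et al. (2021) in the global, independently sampled form that Barrett et al. certify.

**Definition 2.1.** A model has *global $(r,\epsilon)$-margin $R$* if
$$\mathbb P\big[\|F(x)-F'(y)\|\le r\big]>\epsilon\quad\text{whenever }\|x-y\|<R.$$

This includes the case $x=y$.

### 2.3 Lipschitz-VAEs

Suppose that $g$ is $L_g$-Lipschitz, $\mu$ is $L_\mu$-Lipschitz and $\sigma$ is constant. Theorem 3 of Barrett et al. certifies a global margin that never exceeds $r/(L_gL_\mu)$. For $d_z\ge2$ it tends to this value as $\sigma\to0$. Certifying margin $R$ in this way therefore means restricting the overall Lipschitz constant to $r/R$.

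### 2.4 Rotation Numbers

Let $T$ be an increasing homeomorphism of $\mathbb R$ with $T(t+1)=T(t)+1$. Its *rotation number* is $\rho=\lim_N T^N(0)/N$. We use three standard facts (Katok and Hasselblatt, 1995, §11.1):

- $|T^N(t)-t-N\rho|\le1$ for all $t$ and $N$.
- $\rho$ is monotone in $T$, and continuous for the uniform norm.
- $\rho=p/q$ if and only if $T^q(t)=t+p$ for some $t$.

## 3 A CONVERSE TO LIPSCHITZ CERTIFICATION

We first reduce the question to one about real random variables. We then evaluate the resulting constant and apply it to reconstruction error.

### 3.1 Approximating A Robust Model

**Definition 3.1.** An *$\epsilon$-chain* of length $N\ge1$ is a sequence of independent real random variables $X_0,\dots,X_N$, with $X_0$ and $X_N$ constant, such that
$$\mathbb P[|X_i-X_{i+1}|\le1]>\epsilon\quad\text{and}\quad\mathbb P[|X_i-X_i'|\le1]>\epsilon\qquad(0\le i<N).$$
Here $X_i'$ is an independent copy of $X_i$. The *speed* of the chain is $(X_N-X_0)/N$. We define $\kappa(\epsilon)$ to be the supremum of all speeds.

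**Theorem 1 (Converse Bound).** *Write $\kappa=\kappa(\epsilon)$.*

*(a) Let $\epsilon\ge1/2$ and let $F$ have global $(r,\epsilon)$-margin $R$. For every $L>\kappa r/R$ there is an $L$-Lipschitz map $f:\mathbb R^n\to\mathbb R^n$ such that, for all $x$,*
$$\mathbb P\big[\|F(x)-f(x)\|\le Kr\big]>\epsilon,\qquad K=\frac{6}{\sqrt{1-(\kappa r/(RL))^2}}.\tag{1}$$

*(b) Let $\epsilon\in(0,1)$ and $0<\theta<\kappa$. There is $C=C(\epsilon,\theta)$ such that, for all $n,r,R$, some VAE with $d_z=2$ has global $(r,\epsilon)$-margin $R$ and satisfies*
$$\mathbb E\big\|F(x)-\theta\tfrac rR\,x_1e_1\big\|^2\le C^2r^2\quad\text{for all }x.$$
*For this VAE, no $L$-Lipschitz map with $L<\theta r/R$ satisfies the inequality in (1) for all $x$, whatever the value of $K$.*

*Proof.* See Appendix A.3. ∎

Take $f$ as the encoder mean, the identity as the decoder, and $\sigma$ small. Part (a) then says that every robust model is imitated, up to $O(r)$, by a Lipschitz-VAE whose *certified* margin is close to $R/\kappa$. Part (b) says that the loss of $\kappa$ cannot be reduced.

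The proof projects the outputs along a line segment onto one direction, which produces a chain. Kirszbraun's theorem converts the resulting large-scale estimate into a Lipschitz map.

### 3.2 Computing The Optimal Constant

For $\epsilon\in[1/2,1)$, define
$$T_\epsilon(t)=\begin{cases}\dfrac{1-\epsilon}{1-t},&0\le t\le\epsilon,\\[2mm] 2-\dfrac{\epsilon}{t},&\epsilon\le t\le1,\end{cases}\qquad T_\epsilon(t+1)=T_\epsilon(t)+1.$$
Let $\rho(\epsilon)$ be its rotation number.

**Theorem 2 (Optimal Constant).**

*(a) For $\epsilon\ge1/2$,*
$$1+\rho(\epsilon)\le\kappa(\epsilon)\le1+2\rho(\epsilon)\le2.$$

*(b) We have $\kappa(\epsilon)=1$ if and only if $\epsilon\ge3/4$. Moreover $\kappa(1/2)=2$, and $\kappa(\epsilon)=\infty$ for $\epsilon<1/2$.*

*(c) For $\epsilon\in[2/3,3/4]$,*
$$\kappa(\epsilon)=1+\rho(\epsilon).$$
*On this interval $\kappa$ is a devil's staircase: it is continuous, monotone, nonconstant, and locally constant on a dense open set. It satisfies $\kappa(2/3)=5/4$, and $\kappa(\epsilon)-1\sim\sqrt{3-4\epsilon}/\pi$ as $\epsilon\uparrow3/4$.*

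*Proof.* See Appendix A.1. ∎

The threshold $3/4$ has a short explanation. If two independent variables have medians more than $1$ apart, they are themselves more than $1$ apart with probability at least $1/4$. For $\epsilon\ge3/4$, the medians of a chain therefore move by at most $1$ per step.

Below $3/4$, a chain can advance one unit per step while also transferring mass gradually to a point one further unit ahead. The map $T_\epsilon$ describes the fastest permitted transfer. The main work is to show that laws with many atoms do no better when $\epsilon\ge2/3$. Some restriction on $\epsilon$ is needed, since $\kappa(1/2)=2$ while $1+\rho(1/2)=3/2$.

### 3.3 The Price Of A Global Margin

Let the data $X\in\mathbb R^n$ have variance $V=\mathbb E\|X-\mathbb EX\|^2\in(0,\infty)$. Define
$$D_\epsilon(r,R)=\inf_F\ \mathbb E\|F(X)-X\|^2/V,$$
where $F$ ranges over VAEs with global $(r,\epsilon)$-margin $R$. For $\epsilon\ge1/2$, put
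$$p_\epsilon=\tfrac12\big(1+\sqrt{2\epsilon-1}\big).$$

**Theorem 3 (Reconstruction Bound).** *Fix $X$, $\epsilon$ and $\lambda=r/R$, and let $R\to0$.*

*(a) If $\epsilon\ge1/2$, then*
$$p_\epsilon\big(1-\kappa(\epsilon)\lambda\big)_+^2-o(1)\ \le\ D_\epsilon(r,R)\ \le\ p_\epsilon(1-\lambda)_+^2+o(1).$$
*In particular, $D_\epsilon(r,R)\to p_\epsilon(1-\lambda)_+^2$ for every $\epsilon\ge3/4$.*

*(b) If $\epsilon<1/2$, then $D_\epsilon(r,R)\to0$ for every $\lambda>0$.*

*(c) If $n=1$ and $\epsilon\ge1/2$, then $D_\epsilon(r,R)\to0$ if and only if $\lambda\ge1/\kappa(\epsilon)$.*

*(d) If $X$ is Gaussian with covariance $\Sigma\succ0$, then (a) also holds with $\kappa(\epsilon)$ replaced by $1+96/\sqrt d$, where $d=\operatorname{tr}\Sigma/\|\Sigma\|_{\mathrm{op}}$.*

*Proof.* See Appendix A.4. ∎

For comparison, the infimum over Lipschitz-VAEs with $L_gL_\mu\le\lambda$ is $(1-\lambda)_+^2$. The lower bound is inequality (6) of the appendix, applied conditionally on the encoder noise, and linear maps approach it.

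Thus for $\epsilon\ge3/4$, abandoning Lipschitz constraints reduces the error by exactly the factor $p_\epsilon>0.85$, whatever the data. Most of the cost belongs to robustness itself. At $\epsilon=1/2$, one-dimensional data can be reconstructed with vanishing error at twice the margin that Lipschitz certification allows. By (d), this gain in margin disappears for Gaussian data as $d\to\infty$, and the bounds in (a) then meet for every $\epsilon\ge1/2$.

## 4 IMPLEMENTATION

Our extremal models are easiest to describe by discontinuous rules. The next lemma implements such rules as VAEs, using one latent coordinate as a source of randomness. Below, $U,U'$ are independent standard Gaussians, and $x_{\le k}$ denotes the first $k\le n$ coordinates of $x$.

**Lemma 4 (Realization).** *Let $G:\mathbb R^k\times\mathbb R\to\mathbb R^n$ be Borel, with $\|G(y,u)-A(y)\|\le M$ for some affine map $A$. Suppose that, for some $R'>R$ and $\epsilon'>\epsilon$,*
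$$\mathbb P\big[\|G(y,U)-G(y',U')\|\le r\big]\ge\epsilon'\quad\text{whenever }\|y-y'\|<R'.$$
*Consider the encoder $z=(x_{\le k}+\sigma\xi,U)$, with $\xi\sim\mathcal N(0,I_k)$ independent of $U$. For all sufficiently small $\sigma,\eta>0$ there is a continuous decoder $g$ such that the VAE has global $(r,\epsilon)$-margin $R$, $\|g(y,u)-A(y)\|\le M$, and $\mathbb P[g(z)\ne G(z)]\le\eta$ at every input.*

*Proof.* See Appendix A.2. ∎

In particular $\mathbb E\|g(z)-G(z)\|^2\le4M^2\eta$, so reconstruction errors can be computed from $G$.

## 5 RELATED WORK

**Robustness In VAEs.** Camuto et al. (2021) introduced the robustness criterion and estimated margins of trained models. Barrett et al. (2022) obtained global margins from Lipschitz constraints and observed the trade-off with reconstruction empirically. Condessa and Kolter (2020) certify the variational objective, and Camuto and Willetts (2021) relate encoder noise to decoder smoothness. These works give ways to obtain or measure robustness. We know of no earlier converse for the global margin, nor of an optimal trade-off over all models that have one.

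**Certificates For Continuous Outputs.** Kumar and Goldstein (2021) replace a random output by the center of a ball holding half its mass. Our proof of Theorem 1 starts from the same idea. Their argument compares two nearby centers and loses a constant factor. The sharp constant requires following whole distributions along a chain.

**Nontransitive Random Variables.** Usiskin (1964) and Trybuła (1965) showed that independent variables can beat one another cyclically with probability approaching $3/4$. For a cycle of length $k$, the optimum is
$$\epsilon_k=1-\frac1{4\cos^2(\pi/(k+2))};$$
see Vuksanovic and Hildebrand (2020) for the history. Our two-valued laws, the first branch of $T_\epsilon$, and the numbers $\epsilon_k$ come from this literature. Its question is whether a cycle exists, which depends only on order. Ours is how fast a chain can travel. This calls for the second branch of $T_\epsilon$ and for the two upper bounds in Appendix A.1. The argument that turns rational rotation numbers into plateaus is classical (Katok and Hasselblatt, 1995).

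**Replicability.** Barriers to agreement between independent runs, including a barrier at probability $1/2$, are familiar in replicable learning (Chase et al., 2023). Hopkins et al. (2025) study approximate agreement in that setting. Those results concern learning algorithms and do not address the rate at which outputs can move with inputs.

## 6 EXAMPLES

We give three explicit chains. The last two are used in the proof of Theorem 2.

**Five Units In Four Steps.** Let $X_0=0$ and $X_4=5$. For $i=1,2,3$, let $X_i\in\{i,i+1\}$, with the larger value having probability $1/3$, $1/2$ and $2/3$ respectively. Each consecutive pair is within distance $1$ with probability exactly $2/3$. This chain has speed $5/4$ for every $\epsilon<2/3$. Its weights are those of Efron's dice.

**Speed Two At $\epsilon=1/2$.** Let $N$ be even and choose $1/2<\ell_0<\dots<\ell_N<1$.

- For even $i$, let $X_i=2i$ with probability $\ell_i$, and $X_i=2i+2$ otherwise.
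- For odd $i$, let $X_i=2i+1$ with probability $1/(2\ell_i)$, and $X_i=2i-1$ otherwise.

Then $\mathbb P[|X_i-X_{i+1}|\le1]$ equals $1-\ell_i/(2\ell_{i+1})$ for even $i$ and $\ell_{i+1}/(2\ell_i)$ for odd $i$. Both exceed $1/2$. Each $X_i$ has two atoms of unequal mass, so $\mathbb P[X_i=X_i']>1/2$. Adding the constants $0$ and $2N$ at the ends gives a $\frac12$-chain of speed $2N/(N+2)$.

**Unbounded Speed Below $1/2$.** Let $X_0=0$, $X_2=B$, and let $X_1$ be uniform on $\{0,B\}$. This is an $\epsilon$-chain for every $\epsilon<1/2$ and every $B>0$.

## 7 CONCLUSION

A global robustness margin forces approximately Lipschitz behavior precisely when $\epsilon\ge1/2$. It forces the constant $r/R$ used in Lipschitz certification precisely when $\epsilon\ge3/4$. These thresholds give a reason to prefer some confidence levels over others when specifying robustness.

The results concern reconstructions. They leave the latent dimension and the KL term unconstrained, and they are informative when $r$ is small compared with the spread of the data. We have not determined the value of $\kappa$ on $(1/2,2/3)$, although Theorem 1 is sharp there too. Nor have we determined the limiting error for general data when $1/2\le\epsilon<3/4$.

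## A PROOFS

### A.1 Proof Of Theorem 2

**Operations on chains.** Concatenating translated independent copies of a chain preserves its speed. Hence a bound $X_N-X_0\le vN+C$, valid for all chains, implies $\kappa\le v$. Rounding every term down preserves the chain conditions, and so does clipping every term to a fixed interval.

**Two-point laws.** Let $\epsilon\ge1/2$, $\gamma=1-\epsilon$ and $T=T_\epsilon$. For laws $\nu,\nu'$ on $\mathbb Z$, put
$$W(\nu,\nu')=\mathbb P[Y'>Y],\qquad Y\sim\nu,\ Y'\sim\nu'\text{ independent}.$$
Let $\pi_t$ be the law on $\{\lfloor t\rfloor,\lfloor t\rfloor+1\}$ with mean $t$, and put $w(t,t')=W(\pi_t,\pi_{t'})$.

For $t\in[0,1)$, we have $w(t,t')=(1-t)t'$ when $t'\in[0,1]$, and $w(t,t')=1-t+t(t'-1)$ when $t'\in[1,2]$. It is $0$ to the left of these intervals and $1$ to the right. By integer translation, for all real $t,t'$,
$$w(t,T(t))=\gamma,\qquad w(t,t')\le\gamma\iff t'\le T(t).\tag{2}$$
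The map $T_\epsilon$ depends continuously on $\epsilon$ and strictly decreases with it. So $\rho$ is continuous and nonincreasing.

**Values of $\rho$.** Since $w(t,t)=t(1-t)$ on $[0,1]$, the map $T$ has a fixed point exactly when $\gamma\le1/4$. Thus $\rho(\epsilon)=0$ exactly when $\epsilon\ge3/4$. When $\gamma\ge1/4$, we have $T(t)\ge t$ for all $t$.

For $k\ge2$ and $\alpha=\pi/(k+2)$, put
$$t_j=\frac{\sin j\alpha}{2\cos\alpha\,\sin(j+1)\alpha},\qquad\text{so that}\qquad 1-t_j=\frac{\sin(j+2)\alpha}{2\cos\alpha\,\sin(j+1)\alpha}.$$
For $0\le j\le k$ these numbers lie in $[0,1]$, with $t_0=0$ and $t_k=1$. They satisfy $(1-t_j)t_{j+1}=1-\epsilon_k$ for $j<k$. By (2), $\rho(\epsilon_k)=1/k$.

In particular $\rho(1/2)=1/2$ and $\rho(2/3)=1/4$. Since $\sqrt{3-4\epsilon_k}=\tan\alpha$, monotonicity gives $\rho(\epsilon)\sim\sqrt{3-4\epsilon}/\pi$ as $\epsilon\uparrow3/4$.

**Plateaus.** Let $\epsilon>1/2$. The derivative of $T$ drops from $1/\gamma$ to $1/\epsilon$ at the points of $\epsilon+\mathbb Z$, and from $\epsilon$ to $\gamma$ at the integers. It has no other jumps. By the chain rule for one-sided derivatives, no iterate $T^q$ is differentiable at $0$.

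Suppose that $\rho(\epsilon)=p/q$. Then $T^q(t)-t-p$ vanishes somewhere but not everywhere. After any sufficiently small change of $\epsilon$ in the appropriate direction, it takes both signs, so the rotation number remains $p/q$. On any open interval, $\rho$ is either constant or takes a rational value. It is therefore locally constant on a dense open set.

**Obtaining $\kappa\ge1+\rho$.** Fix $\epsilon'\in(\epsilon,1)$ and let $t_i=T_{\epsilon'}^i(0)$, an increasing sequence. Take independent $Y_i\sim\pi_{t_i}$ and put $X_i=i+Y_i$ for $0\le i\le N$.

Two copies of $X_i$ are always within distance $1$. Also $Y_{i+1}\ge Y_i-1$, so $|X_{i+1}-X_i|>1$ exactly when $Y_{i+1}>Y_i$. By (2) this has probability $1-\epsilon'$. Appending the constant $N+\lfloor t_N\rfloor$ gives an $\epsilon$-chain. Letting $N\to\infty$ shows that $\kappa(\epsilon)\ge1+\rho(\epsilon')$. Now let $\epsilon'\downarrow\epsilon$.

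**Obtaining $\kappa\le1+2\rho$.** Given a chain, let $Y_i$ be the integer for which $X_i-(i+2Y_i)\in[-1,1)$. If $|X_{i+1}-X_i|\le1$, the odd integer $1+2(Y_{i+1}-Y_i)$ has absolute value less than $3$. Hence
$$S_i:=\mathbb P\big[Y_{i+1}-Y_i\in\{-1,0\}\big]>\epsilon\ge\tfrac12.$$

We claim that the law $\nu$ of any interior $Y_i$ can be replaced by some $\pi_t$ without decreasing $S_{i-1}$ or $S_i$. Put $h_\nu(k)=2\nu(\{k,k+1\})-1$. Then
$$2S_i-1=\mathbb E\,h_\nu(Y_{i+1}),\qquad 2S_{i-1}-1=\mathbb E\,h_\nu(Y_{i-1}-1).\tag{3}$$
Both quantities are positive, so $M=\max_kh_\nu(k)$ lies in $(0,1]$. Translate so that the maximum is attained at $k=0$. Disjoint sets have total mass at most one, which gives
$$h_\nu(k)\le-M\quad(|k|\ge2),\qquad h_\nu(-1)+h_\nu(1)\le0.$$

Choose $t\in[0,1]$ with $2t-1=\max\{-1,h_\nu(1)/M\}$. The function $h_{\pi_t}$ takes the values $1-2t,\ 1,\ 2t-1$ at $-1,0,1$, and equals $-1$ elsewhere. Hence $h_{\pi_t}\ge h_\nu/M$ pointwise. Since the quantities in (3) are positive and $M\le1$, the claim follows.

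Replace the interior laws one at a time. We obtain laws $\pi_{t_i}$ with $t_0=Y_0$, $t_N=Y_N$ and $w(t_i,t_{i+1})<\gamma$. By (2), $t_N\le T^N(t_0)\le t_0+N\rho+1$. Therefore $X_N-X_0\le N(1+2\rho)+4$.

This proves (a). Part (b) follows from (a), the values of $\rho$, and the last two examples of Section 6.

**Obtaining $\kappa\le1+\rho$ on $[2/3,3/4]$.** Now $\gamma\in[1/4,1/3]$. Call a law $\nu$ on $\mathbb Z$ *admissible* if two independent samples differ by at least $2$ with probability less than $\gamma$. Choose an integer median $m$ of such a law. Let $a,b,c$ be the masses below, at and above $m$, so that $a,c\le1/2$. Then
$$ac<\tfrac16,\qquad b>\tfrac16,\qquad \nu(\le m-2)<\tfrac13,\qquad\nu(\ge m+2)<\tfrac13.\tag{4}$$
The first inequality follows from $2ac<\gamma$. The second follows from the first and $(1-2a)(1-2c)\ge0$. The last follows from $2\nu(\le m)\,\nu(\ge m+2)<\gamma$, and the third is symmetric.

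Put $s=\min\{a,c\}<1/2$, and define the *position* of $\nu$ by
$$t=m+\frac{c-a}{1-2s}\in\big[m-\tfrac12,\ m+\tfrac12\big].$$

**Lemma 5 (Position Bound).** *If $\nu,\nu'$ are admissible and $W(\nu,\nu')<\gamma$, then their positions satisfy $t'\le T(t)$.*

*Proof.* Primes denote the quantities attached to $\nu'$. Delete the lowest $s$ and the highest $s$ of the mass of $\nu$, and renormalize to obtain $\tilde\nu$. Then
$$\nu=(1-2s)\tilde\nu+s\nu^-+s\nu^+,$$
where $\nu^-$ and $\nu^+$ are laws supported strictly below and strictly above $m$. A tail of $\nu$-mass $z\le1/2$ has $\tilde\nu$-mass $(z-s)_+/(1-2s)\le z$. Translate so that $m=0$.

*Case $m'\le-1$.* Here $t'\le t\le T(t)$.

*Case $m'\ge2$.* By (4), $W(\nu,\nu')\ge\nu(\le0)\,\nu'(\ge1)>\frac12\cdot\frac23\ge\gamma$. So this case does not occur.

*Case $m'=1$.* By (4), $W(\nu^-,\nu')\ge\nu'(\ge0)>2\gamma$. Hence
$$W(\nu,\nu')\ge(1-2s)W(\tilde\nu,\nu')+2s\gamma,$$
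which gives $W(\tilde\nu,\nu')<\gamma$. Likewise $W(\tilde\nu,\nu'^+)\ge\tilde\nu(\le1)>2\gamma$, which gives $W(\tilde\nu,\tilde\nu')<\gamma$. In particular
$$\tilde\nu(\le0)\,\tilde\nu'(\ge1)<\gamma\le\tfrac13.$$
Both factors are at least $1/2$, so both are less than $1$. This forces $c>a$ and $a'>c'$, and the factors then equal $1-t$ and $t'$. Thus $w(t,t')<\gamma$, and (2) applies.

*Case $m'=0$.* Apply the sign function to both variables. This preserves $a,b,c,a',b',c'$ and does not increase $W$. We now have
$$\nu=(1-2s)\pi_t+2s\,\omega,\qquad \nu'=(1-2s')\pi_{t'}+2s'\omega,$$
where $\omega$ is uniform on $\{-1,1\}$.

Suppose for a contradiction that $w:=w(t,t')>\gamma$. Then $t'>t$, so $t<0$ or $t'>0$. The symmetry $(Y,Y')\mapsto(-Y',-Y)$ lets us assume that $t<0$. Thus $s=c$ and $|t|=(a-c)/(1-2c)$.

Put $q=\pi_{t'}(\ge0)$ and $\tau=1-2\gamma\ge1/3$. We have $W(\omega,\pi_{t'})=q/2$ and $W(\nu,\omega)=(1-c)/2$. By bilinearity,
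$$W(\nu,\nu')-\gamma=(1-2s')\big[(1-2c)(w-\gamma)+c(q-2\gamma)\big]-s'(c-\tau).$$
The left side is negative and $w>\gamma$, so
$$(1-2s')\,c\,(q-2\gamma)<s'(c-\tau).\tag{5}$$

First suppose that $t'\le0$. Then $(1-2s')q=b'$ and $w=|t|q$, so
$$q-2\gamma>q(1-2|t|)=q\,\frac{1-2a}{1-2c}.$$
The left side of (5) is therefore at least
$$\frac{b'}{1-2c}\,(c-2ac)\ge0.$$
So (5) forces $c>\tau\ge1/3$. But then (4) gives $b'/(1-2c)>1/2>s'$ and $c-2ac>c-1/3\ge c-\tau$. This contradicts (5).

Now suppose that $t'>0$. Then $s'=a'$ and $q=1$, and (5) reads $\tau(c+a'-2ca')<ca'$. Since $\tau\ge1/3$, it follows that $c+a'<5ca'$. Hence $c,a'>0$ and $1/c+1/a'<5$. The harmonic mean inequality and (4) give, respectively,
$$c+a'>\frac45,\qquad a+c'<\frac1{6c}+\frac1{6a'}<\frac56.$$
Also $1-2c\ge b>1/6$ and $1-2a'\ge b'>1/6$. Therefore
$$w\le|t|+t'=\frac{a-c}{1-2c}+\frac{c'-a'}{1-2a'}<6\Big(\frac56-\frac45\Big)=\frac15<\gamma,$$
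a contradiction. ∎

To finish, round a chain down and put $Y_i=X_i-i$. The laws of the $Y_i$ are admissible, and $\mathbb P[Y_{i+1}>Y_i]<\gamma$. The position of a point mass is its location. Iterating Lemma 5 gives $Y_N\le T^N(Y_0)\le Y_0+N\rho+1$. The original chain therefore satisfies $X_N-X_0\le N(1+\rho)+2$. Together with the properties of $\rho$ established above, this proves (c). ∎

### A.2 Proof Of Lemma 4

For fixed $\sigma$, the encoder densities are bounded by a constant $H$ that does not depend on $x$. By Lusin's theorem, the restriction of $G-A$ to some closed set is continuous, where the complement of that set has Lebesgue measure less than $\eta/H$. Extend this restriction by Tietze's theorem, project its values onto the ball of radius $M$, and add $A$. This defines a continuous $g$ with $\|g-A\|\le M$ and $\mathbb P[g(z)\ne G(z)]\le\eta$.

If $\|x-x'\|<R$, the two reconstructions are within distance $r$ with probability at least
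$$\epsilon'\,\mathbb P\big[\sigma\|\xi-\xi'\|\le R'-R\big]-2\eta.$$
This exceeds $\epsilon$ when $\sigma$ and $\eta$ are small. ∎

### A.3 Proof Of Theorem 1

**Part (a).** Apply Definition 2.1 with $x=y$. By Fubini's theorem there is a point $f_0(x)$ with $\mathbb P[\|F(x)-f_0(x)\|\le r]>\epsilon$.

Given $x$ and $y$, let $N=\lfloor\|x-y\|/R\rfloor+1$, and let $x=x^{(0)},\dots,x^{(N)}=y$ be equally spaced. Take independent outputs and form the sequence
$$f_0(x),\ F(x^{(0)}),\ \dots,\ F(x^{(N)}),\ f_0(y).$$
Its inner products with any unit vector, divided by $r$, form an $\epsilon$-chain of length $N+2$. With $\beta=\kappa r/(RL)<1$, we obtain
$$\|f_0(x)-f_0(y)\|\le\kappa r(N+2)\le\beta L\|x-y\|+3\kappa r.$$
By Cauchy–Schwarz,
$$\|f_0(x)-f_0(y)\|^2\le L^2\|x-y\|^2+2E^2,\qquad E=\frac{3\kappa r}{\sqrt{2(1-\beta^2)}}.$$

Let $(u_x)_{x\in\mathbb R^n}$ be an orthonormal family in a Hilbert space $\mathcal H$. The last inequality says that $(Lx,Eu_x)\mapsto f_0(x)$ is $1$-Lipschitz on a subset of $\mathbb R^n\oplus\mathcal H$. Kirszbraun's theorem states that a $1$-Lipschitz map from a subset of a Hilbert space into a Hilbert space has a $1$-Lipschitz extension to the whole space (Valentine, 1945). Let $h$ be such an extension, and put $f(x)=h(Lx,0)$.

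Then $f$ is $L$-Lipschitz and $\|f(x)-f_0(x)\|\le E$. Theorem 2 gives $\kappa\le2$, so $r+E\le6r/\sqrt{1-\beta^2}$. This proves (1).

**Part (b).** By concatenating, translating, rounding and clipping, choose an integer-valued chain with values in $[0,B]$, endpoints $0$ and $B$, and speed $v=B/N>\theta$. Extend its laws $\nu_i$ to all $i\in\mathbb Z$ by letting $\nu_{i+N}$ be $\nu_i$ translated by $B$. Choose step functions $Q_i$, with values in the support of $\nu_i$, such that $Q_i(U)\sim\nu_i$. Put $R'=Rv/\theta>R$ and, for $y\in\mathbb R$,
$$G(y,u)=r\,Q_{\lfloor y/R'\rfloor}(u)\,e_1,\qquad A(y)=\theta\tfrac rR\,y\,e_1.$$

Then $\|G-A\|\le Br$. Inputs closer than $R'$ use equal or adjacent laws. The corresponding probabilities take finitely many values, all greater than $\epsilon$. Lemma 4, with $k=1$ and $\sigma\le R/\theta$, gives the required VAE with $C=B+1$.

If some $f$ satisfies the inequality in (1) for this VAE, Chebyshev's inequality gives $\|f(x)-A(x_1)\|\le(K+C/\sqrt\epsilon)r$ for all $x$. Letting $x_1\to\infty$ shows that $f$ has Lipschitz constant at least $\theta r/R$. ∎

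### A.4 Proof Of Theorem 3

Translate so that $\mathbb EX=0$, and write $\|Z\|_{L^2}=(\mathbb E\|Z\|^2)^{1/2}$.

**The lower bound in (a).** If $f$ is $L$-Lipschitz and $X'$ is an independent copy of $X$, then $f(X)$ has variance $\frac12\mathbb E\|f(X)-f(X')\|^2\le L^2V$. The triangle inequality for standard deviations gives
$$\|f(X)-X\|_{L^2}\ge(1-L)\sqrt V.\tag{6}$$

Fix $L>\kappa\lambda$ and take $f$ and $K$ from Theorem 1. Fix also an input $x$ and an integer $J\ge1$. Among the shells
$$\{y:(K+j)r<\|y-f(x)\|\le(K+j+1)r\},\qquad0\le j<J,$$
one has probability $s\le1/J$ under $F(x)$. Let $p>1/2$ be the probability of its outer ball. Two outputs within distance $r$ of each other are either both in the outer ball or both outside the inner ball. Hence
$$\epsilon<p^2+(1-p+s)^2\le p^2+(1-p)^2+2/J.$$
It follows that $p\ge p^{(J)}:=\frac12\big(1+\sqrt{(2\epsilon-1-4/J)_+}\big)$. At every input, then, $F(x)$ lies within $(K+J)r$ of $f(x)$ with probability at least $p^{(J)}$. Therefore
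$$\|F(X)-X\|_{L^2}\ge\sqrt{p^{(J)}}\,\big(\|f(X)-X\|_{L^2}-(K+J)r\big).\tag{7}$$
Combine (6) and (7). Let $R\to0$, then $J\to\infty$, then $L\downarrow\kappa\lambda$.

**The upper bound in (a).** Given $\zeta>0$, choose finitely many disjoint closed cubes $S_j$, of diameter at most $\zeta$ and with boundaries of probability zero, whose union $S$ satisfies
$$\mathbb E\big[\|X\|^2\mathbf 1\{X\notin S\}\big]\le\zeta.$$
They can be obtained by slightly shrinking finitely many cells of a grid whose walls have probability zero. Let $s_j$ be their centers.

Fix $0<\ell<\min\{\lambda,1\}$ and $0<q<1-p_\epsilon$, and choose a half-line $I$ with $\mathbb P[U\in I]=q$. Define
$$G(y,u)=\begin{cases}s_j,&y\in S_j\text{ and }u\in I,\\ \ell y,&\text{otherwise.}\end{cases}$$

Let $R'=r/\ell>R$. For small $R$, inputs closer than $R'$ cannot lie in different cubes. If both lie in one cube, their outputs are within distance $r$ with probability at least $\epsilon':=q^2+(1-q)^2>\epsilon$. Otherwise this probability is at least $1-q\ge\epsilon'$.

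Apply Lemma 4 with $k=n$ and $A(y)=\ell y$. As $\sigma,\eta\to0$, dominated convergence shows that the error tends to
$$\mathbb E\|G(X,U)-X\|^2\le(1-q)(1-\ell)^2V+\zeta^2+\zeta.$$
Now let $\zeta\to0$, $q\uparrow1-p_\epsilon$ and $\ell\uparrow\min\{\lambda,1\}$.

**Part (b).** Use the same cubes and put $R'=2R$. Take $R$ so small that the cubes are more than $3R'$ apart. Let $G(y,u)=s_j$ if $y\in S_j$, or if $0<\operatorname{dist}(y,S_j)\le R'$ and $u>0$. Let $G(y,u)=0$ otherwise.

Inputs closer than $R'$ have identical outputs with probability at least $1/2>\epsilon$, so Lemma 4 applies with $A=0$. Moreover,
$$\|G(X+\sigma\xi,U)-X\|^2\le(\zeta+R'+\sigma\|\xi\|)^2+\|X\|^2\,\mathbf 1\{X+\sigma\xi\notin S\}.$$
Letting $\sigma,\eta\to0$ gives $V D_\epsilon(r,R)\le(\zeta+2R)^2+\zeta$. Now let $R\to0$ and then $\zeta\to0$.

**Part (c).** If $\lambda<1/\kappa$, the lower bound in (a) has a positive limit. If $\lambda\ge1/\kappa$, choose $\theta<\kappa$ with $\theta\lambda$ arbitrarily close to $1$. The VAE of Theorem 1(b) satisfies
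$$\|F(X)-X\|_{L^2}\le|1-\theta\lambda|\sqrt V+Cr,$$
and $C$ does not depend on $R$.

**Part (d).** Apply Theorem 1 with $L=4\lambda$, so that $K<7$. Define the truncated residual
$$Z_x=(F(x)-f(x))\,\mathbf 1\{\|F(x)-f(x)\|\le12r\},$$
and put $\psi(x,e)=\mathbb E|\langle Z_x,e\rangle|$ for unit vectors $e$.

Let $y=x+he$ with $0<h<R$. The independent outputs $F(x)$ and $F'(y)$ are within distance $r$ with probability greater than $1/2$. The probability that both are farther than $7r$ from their respective values of $f$ is less than $1/4$. Also $\|f(x)-f(y)\|\le4r$. So, with probability greater than $1/4$, the outputs are within distance $r$ and both residuals have norm at most $7r+r+4r=12r$. On this event,
$$\langle f(y)-f(x),e\rangle-r\le|\langle Z_x,e\rangle|+|\langle Z_y,e\rangle|.$$
The left side is deterministic, so Markov's inequality gives
$$\langle f(x+he)-f(x),e\rangle\le r+4\psi(x,e)+4\psi(x+he,e).\tag{8}$$

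Let $\varphi$ be the density of $X$, and put $\Delta=\sup_{\|v\|\le R}\|\varphi(\cdot-v)-\varphi\|_{L^1}$. Then $\Delta\to0$ as $R\to0$. Let $P$ be an orthogonal projection of rank $k$. We average (8) over $x\sim\varphi$ and over an independent $e$ that is uniform on the unit sphere of the range of $P$.

For fixed $x$, the average of $\psi(x,e)$ over $e$ is at most $12r/\sqrt k$, and $\psi\le12r$ everywhere. The right side of (8) therefore averages to at most $r(1+96/\sqrt k+48\Delta)$.

The weak derivative $Df$ has operator norm at most $4\lambda$. The left side of (8) therefore averages to
$$\int_0^h\mathbb E\langle Df(X+ue)e,e\rangle\,du\ \ge\ \frac hk\,\mathbb E\operatorname{tr}(P\,Df(X))-4\lambda h\Delta.$$
Letting $h\uparrow R$ yields
$$\mathbb E\operatorname{tr}(P\,Df(X))\le\lambda\big(k+96\sqrt k+52k\Delta\big).$$

Write $\Sigma=\int_0^{\|\Sigma\|_{\mathrm{op}}}P_u\,du$, where $P_u$ projects onto the eigenspaces with eigenvalue greater than $u$. Its rank $k(u)$ satisfies $\int k(u)\,du=V$. By Cauchy–Schwarz, $\int\sqrt{k(u)}\,du\le V/\sqrt d$. Gaussian integration by parts now gives
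$$\mathbb E\langle f(X),X\rangle=\mathbb E\operatorname{tr}(\Sigma\,Df(X))\le\lambda V\big(1+96/\sqrt d+52\Delta\big).$$
Hence
$$\|f(X)-X\|_{L^2}\ge\frac{\mathbb E\langle X-f(X),X\rangle}{\sqrt V}\ge\Big(1-\lambda\big(1+96/\sqrt d+52\Delta\big)\Big)\sqrt V.$$
Substitute this into (7), and let $R\to0$ and then $J\to\infty$. ∎
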